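# The Random-Features Hopfield Model beyond replica symmetry: exact free energy, storage and learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Random-Features Hopfield Model is a Hebbian network of $N$ spins whose $P$ patterns are non-linear combinations of $D$ hidden features. A replica-symmetric calculation predicts that it stores the patterns for some values of $\alpha=P/N$ and $\alpha_D=D/N$ and learns the features for others. We solve the model rigorously for all $\alpha$, $\alpha_D$ and all temperatures. The free energy at prescribed pattern and feature magnetizations converges to a Parisi-type variational formula, with no ansatz on the overlaps or on what is retrieved. Replica symmetry gives a one-sided bound, and a hierarchy with $K$ levels is accurate to order $K^{-1/2}$. The formula determines the energy barriers around every pattern and every feature, and we prove that storage, learning and the absence of both all occur.

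---

The Hopfield model [1] is the standard example of an associative memory that can be studied with statistical mechanics. For independent patterns, Amit, Gutfreund and Sompolinsky obtained its phase diagram with the replica method [2], and Newman proved that a linear number of patterns can be protected by extensive energy barriers [3].

Negri, Lauditi, Perugini, Lucibello and Malatesta [4] replaced independent patterns with data of hidden-manifold type [5]. In the resulting Random-Features Hopfield Model (RFHM) they found a learning phase, in which the attractors correspond to the features behind the data. Mixtures of features were treated later in [6]. These results rest on the replica method, on replica symmetry (RS), and on a prior choice of the magnetizations that are macroscopic. The negative entropy reported in [4] shows that the RS solution needs corrections.

The rigorous theory of independent patterns has advanced recently. A formula for Gaussian patterns was announced in [7]. For binary patterns, the limit of the free energy was shown to exist in [8] and was identified in [9]. Orthogonally invariant Ising models and Gaussian perceptrons have also been solved [10]. These theorems do not cover the RFHM, whose pattern matrix is not rotationally invariant and has dependent rows and dependent columns. The Gaussian equivalence theorems for random features in [11, 12] require convexity or delocalization, while retrieval is a localization phenomenon.

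In this work we determine the free energy of the RFHM as a function of the magnetizations, which also describes metastable states. We first prove a Gaussian equivalence for the whole partition function, in which finitely many patterns and features are kept exact. We then solve the equivalent model with the symmetry methods of [13–16].

*Model definition.* Let the features $f_{ki}=\pm1$ be uniform and the coefficients $c_{\nu k}$ be standard Gaussian, all independent. The patterns and the energy of $s\in\{\pm1\}^N$ are
$$
\xi_{\nu i}=\operatorname{sign}\Big(\frac1{\sqrt D}\sum_{k=1}^Dc_{\nu k}f_{ki}\Big),\qquad
\mathcal H(s)=-\frac1{2N}\sum_{i\ne j}\sum_{\nu=1}^P\xi_{\nu i}\xi_{\nu j}s_is_j=\frac P2-\frac{|\xi s|^2}{2N}.\tag{1}
$$
We let $P/N\to\alpha$ and $D/N\to\alpha_D$ in $(0,\infty)$, and put $\alpha_T=\alpha/\alpha_D$. The magnetizations are $m_\nu(s)=\xi_\nu\cdot s/N$ and $\mu_k(s)=f_k\cdot s/N$. For a continuous function $V$ on $[-1,1]^{2\ell}$, define
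$$
\mathcal F_N(V)=\frac1N\ln\sum_s\exp\big[-\beta\mathcal H(s)+NV(m_1,\dots,m_\ell,\mu_1,\dots,\mu_\ell)\big].\tag{2}
$$
We call this the free energy, omitting the factor $-1/\beta$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-c})$ for every $c$. We say that $X_N\to x$ w.o.p. if $|X_N-x|\le\varepsilon$ w.o.p. for every $\varepsilon>0$. This implies almost sure convergence.

*Variational formula.* The first order parameter describes what is retrieved. Take independent standard Gaussians $v_1,v_2,\dots$ and uniform signs $\mathsf f_1,\mathsf f_2,\dots$. A *profile* $M$ is a measurable function of finitely many of these variables, with finitely many values in $[-1,1]$. It represents the magnetization of a site given its pre-activations and feature entries. With $\kappa_1^2=2/\pi$ and $\kappa_*^2=1-2/\pi$, set
$$
m_\nu(M)=\mathbb E[M\operatorname{sign}v_\nu],\qquad \mu_k(M)=\mathbb E[M\mathsf f_k],\qquad
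b(M)=\frac{\kappa_1^2}{\alpha_D}\Big(\sum_k\mu_k(M)^2+\sum_\nu\mathbb E[Mv_\nu]^2\Big).
$$
Bessel's inequality gives $b(M)\le\kappa_1^2/\alpha_D$.

The second order parameter is a sequence of overlaps $0\le q_1\le\dots\le q_K\le1$. For a function $X_K$ of independent Gaussian variables arranged in $K$ levels, let $\mathbb E_{(l)}$ average over level $l$, and define
$$
X_l=\frac Kl\ln\mathbb E_{(l+1)}\,e^{(l/K)X_{l+1}}\quad(1\le l<K),\qquad \mathfrak E X_K=\mathbb EX_1.\tag{3}
$$
A bar denotes the average over levels, as in $\overline{pq}=K^{-1}\sum_lp_lq_l$. For $0=p_0\le p_1\le\dots\le p_K$ and standard Gaussians $z_l$ of level $l$, put
$$
\psi(p,h)=\mathfrak E\ln2\cosh\Big(h+\sum_l\sqrt{p_l-p_{l-1}}\,z_l\Big)-\frac{p_K}2,
$$
$$
\mathcal S(q;M)=\sup_p\Big\{\mathbb E\inf_{h\in\mathbb R}[\psi(p,h)-hM]+\tfrac12\overline{pq}\Big\}.\tag{4}
$$
Let $q_{K+1}=1$, $\chi_{K+1}=0$ and $\chi_l=\sum_{j=l}^K\frac jK(q_{j+1}-q_j)$. Define
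$$
G(q;\lambda,b)=\frac{\beta(\lambda q_1+b)}{2(1-\beta\lambda\chi_1)}+\sum_{l=1}^K\frac K{2l}\ln\frac{1-\beta\lambda\chi_{l+1}}{1-\beta\lambda\chi_l}\tag{5}
$$
if $\beta\lambda\chi_1<1$, and $G=+\infty$ otherwise. Let $\rho$ be the limiting spectral law of the $P\times P$ matrix $\kappa_*^2I+\kappa_1^2cc^\top/D$, which is a shifted and rescaled Marchenko–Pastur law. The functional with $K$ levels is
$$
\Phi_K(M)=\frac\beta2\sum_\nu m_\nu(M)^2-\frac{\alpha\beta}2+\inf_q\Big\{\mathcal S(q;M)+\alpha\int G(q;\lambda,b(M))\,\rho(d\lambda)\Big\}.\tag{6}
$$

**Theorem 1.** *Let $\alpha,\alpha_D,\beta>0$ and $\Phi=\inf_K\Phi_K$. For every $\ell$ and every continuous $V$, w.o.p.*
$$
\mathcal F_N(V)\to\sup_M\big\{\Phi(M)+V\big(m_1(M),\dots,m_\ell(M),\mu_1(M),\dots,\mu_\ell(M)\big)\big\}.\tag{7}
$$
*Moreover, there is $C=C(\alpha,\alpha_D,\beta)$ such that $0\le\Phi_K(M)-\Phi(M)\le C/\sqrt K$ for all profiles and all $K\ge C$.*

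The proof is in Appendices A–C. The case $K=1$ is the RS approximation, which is therefore an upper bound on (7). To compare notation with [4], put $\chi=1-q_1$ and $\gamma=\int(1-\beta\lambda\chi)^{-1}\rho(d\lambda)$. The Marchenko–Pastur equation reads
$$
\gamma^{-1}=1-\beta\chi\kappa_*^2-\frac{\beta\chi\kappa_1^2}{1-\alpha_T\beta\chi\kappa_1^2\gamma}.
$$
The saddle-point equations of [4] give the same relation for $(\hat p_{\rm d}-\hat p)/\kappa_1^2$.

*Feature and pattern retrieval.* Let the target $w$ be a feature or a pattern, and let $u(M)$ be $\mu_1(M)$ or $m_1(M)$ accordingly. Define
$$
\phi_\beta(u)=\lim_{\varepsilon\downarrow0}\sup\{\Phi(M):|u(M)-u|<\varepsilon\},\qquad e(u)=-\lim_{\beta\to\infty}\phi_\beta(u)/\beta.\tag{8}
$$

**Corollary 2.** *The limits (8) exist and are continuous on $[-1,1]$. W.o.p., uniformly over all targets of the given kind and all attainable $u$,*
$$
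\frac1N\ln\sum_{s:\,w\cdot s=Nu}e^{-\beta\mathcal H(s)}-\phi_\beta(u)\to0,\qquad
\frac1N\min_{s:\,w\cdot s=Nu}\mathcal H(s)-e(u)\to0.
$$

Thus $\Delta=\max_{0\le u\le1}e(u)-e(1)$ is the limiting height, per spin, of the highest barrier formed by a Hamming sphere of radius at most $N/2$ around the target.

If $\Delta>0$, there is $u_0\in(0,1)$ with $e(u_0)>e(1)$. Consider any single-spin dynamics that never raises the energy, started from a target with a small enough fraction of arbitrary errors. Its overlap with the target stays above $u_0-o(1)$ forever. In particular, sequential zero-temperature updates end at a fixed point correlated with the target. If $\Delta=0$, no such sphere is an extensive barrier.

*Learning transition.* Following Newman's criterion, we define the *storage phase* by $\Delta>0$ for patterns and the *learning phase* by $\Delta>0$ for features. Equations (6) and (8) determine both phases in the whole $(\alpha,\alpha_D)$ plane. Appendix D shows that the resulting diagram is non-trivial.

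**Theorem 3.** *There is an absolute constant $c>0$ such that:*

1. *the storage phase contains the region $\alpha\le c\min(1,\alpha_D)$;*
2. *the learning phase contains the region $\alpha_D\le c\min(1,\alpha)$;*
3. *neither phase meets the region $\min(\alpha,\alpha_D)\ge1/c$.*

For fixed $\alpha_D\le c$, the Hebb rule therefore stores every example when $P/D\le c$, and learns every feature when $P/D\ge1/c$.

The lines drawn in [4] are spinodals. Their counterpart here is the weaker condition that $e$ fails to be non-decreasing on $[0,1]$, which is also decided by (8). We have not evaluated either boundary numerically, and we do not claim that the RS value $0.138$ is exact. It would be interesting to compute the corrections from (6), and to find how many patterns and features an optimal profile involves.

## References

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

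[2] D. J. Amit, H. Gutfreund and H. Sompolinsky, Ann. Phys. **173**, 30 (1987).

[3] C. M. Newman, Neural Networks **1**, 223 (1988).

[4] M. Negri, C. Lauditi, G. Perugini, C. Lucibello and E. M. Malatesta, Phys. Rev. Lett. **131**, 257301 (2023), arXiv:2303.16880.

[5] S. Goldt, M. Mézard, F. Krzakala and L. Zdeborová, Phys. Rev. X **10**, 041044 (2020).

[6] S. Kalaj et al., *Random Features Hopfield Networks generalize retrieval to previously unseen examples*, arXiv:2407.05658.

[7] F. Camilli, P. Contucci and E. Mingione, arXiv:2610.32618.

[8] A. Barra and F. Durante, arXiv:2610.41938.

[9] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat, *Free energy of the Hopfield model*, arXiv:2611.03306.

[10] OpenAI, *All-temperature pressure for orthogonally invariant Ising spin glasses* and *The free energy of the Ising random perceptron*, preprints (2026), github.com/openai/math.

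[11] H. Hu and Y. M. Lu, arXiv:2009.07669.

[12] A. Montanari and B. Saeed, arXiv:2202.08832.

[13] J. Boursier and J.-C. Mourrat, arXiv:2610.18350.

[14] H.-B. Chen, F.-H. Ho and V. Issa, arXiv:2610.18744.

[15] *Interpolation is all you need: mean-field spin-glasses beyond convexity*, arXiv:2612.24240.

[16] *Phase transitions in 1D spin glass models with power law interactions with and without a random field*, arXiv:2612.43423, Sec. 5.

[17] J. Barbier and N. Macris, Probab. Theory Relat. Fields **174**, 1133 (2019).

[18] W.-K. Chen, N. Dafnis and G. Paouris, Adv. Math. **280**, 643 (2015).

[19] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford, 2013), Ch. 5.

[20] I. Nourdin and G. Peccati, *Normal Approximations with Malliavin Calculus* (Cambridge, 2012), Chs. 5–6.

[21] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

[22] K. R. Davidson and S. J. Szarek, in *Handbook of the Geometry of Banach Spaces*, Vol. I (2001); A. Guionnet and O. Zeitouni, Electron. Commun. Probab. **5**, 119 (2000).

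## Appendix A: Gaussian equivalence for the partition function

For an odd bounded function $\sigma$ and a standard Gaussian $z$, put $\kappa_1=\mathbb Ez\sigma(z)$ and $\kappa_*^2=\mathbb E\sigma(z)^2-\kappa_1^2$.

The *reduced model* of order $L\ge\ell$ is built from a $D\times N$ matrix $\eta$ with independent entries. Its first $L$ rows $f_1,\dots,f_L$ consist of uniform signs. The other rows are standard Gaussian, and rows $L+1,\dots,2L$ are called $v_1,\dots,v_L$. The pattern matrix $\xi^L$ has rows $\sigma(v_1),\dots,\sigma(v_L)$, followed by the $P-L$ rows of
$$
\Xi=\kappa_1A\eta+\kappa_*W.\tag{A1}
$$
Here $A$ and $W$ have independent $\mathcal N(0,1/D)$ and $\mathcal N(0,1)$ entries. In every model the energy is defined by the last expression in (1). Let $\mathcal F_N^L(V)$ be (2) for the reduced model with $\sigma=\operatorname{sign}$.

**Proposition A.** *If $\mathcal F_N^L(V)\to\mathcal F^L(V)$ w.o.p. for every $L$, then $\mathcal F_N(V)\to\sup_L\mathcal F^L(V)$ w.o.p.*

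Retaining finitely many patterns is the strategy of [8, 9], and replacing one sample at a time is that of [11, 12]. Here patterns and features must be retained together, and the retained patterns stay coupled to the others through the rows $v_\nu$ of $\eta$. By uniform approximation we take $V$ smooth. Constants $C$ do not depend on $L$ or on the parameter $\delta$ below, while terms $o(1)$ may.

### 1. Smoothing

We use the Gaussian Hölder inequality [18]: if $g$ is centered Gaussian with unit variances and covariance at most $\Lambda I$, then $\mathbb E\prod_ih_i(g_i)\le\prod_i\|h_i(g_i)\|_\Lambda$ for $h_i\ge0$.

Given $f$, it applies to the pre-activations of one pattern, with $\Lambda=\|f\|^2/D$. The rows of $\xi$ are therefore conditionally independent and satisfy
$$
\mathbb E[e^{\theta\cdot\xi_\nu}\mid f]\le e^{\Lambda|\theta|^2/2}.\tag{A2}
$$
Since $\Lambda\le C$ w.o.p., a net argument gives $\|\xi\|\le C\sqrt N$ w.o.p.

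Let $\sigma$ be smooth, odd, non-decreasing and equal to $\operatorname{sign}$ outside $[-\varepsilon,\varepsilon]$. Then
$$
\mathbb Ee^{t(\operatorname{sign}z-\sigma(z))}\le1+\varepsilon(\cosh t-1)\le e^{\tau_\varepsilon^2t^2/2},
$$
where $\tau_\varepsilon\to0$ as $\varepsilon\to0$. By the same argument, replacing $\operatorname{sign}$ by $\sigma$ changes $\xi$ by at most $C\tau_\varepsilon\sqrt N$ in operator norm. It therefore changes (2) by at most $C\tau_\varepsilon$, with $C$ independent of $\varepsilon$.

In the reduced model the first $L$ rows obey the same bound, and $\kappa_1,\kappa_*$ converge as $\varepsilon\to0$. The change in its free energy is thus small uniformly in $L$. We now fix $\varepsilon$ and use $\sigma$ in both models.

### 2. Hidden variables and sectors

Write $e^{\beta|\xi s|^2/2N}=\mathbb E_xe^{\beta x\cdot\xi s}$ with $x\sim\mathcal N(0,I_P/\beta N)$. Let $Z(\mathcal X)$ be the partition function with $x$ restricted to $\mathcal X$. Given $s$, the Gibbs law of $x$ is $\mathcal N(\xi s/N,I_P/\beta N)$. Hence w.o.p. a ball $\mathcal B$ of constant radius carries at least half of the partition function, in both models.

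For the original model let $A=c/\sqrt D$, with rows $a_\nu$, and put $\epsilon_N=N^{-0.45}$. W.o.p.
$$
\|A\|\le C,\qquad\sum_{\nu,k}a_{\nu k}^4\le C,\qquad|a_{\nu k}|\le\epsilon_N,\qquad|a_\nu\cdot a_{\nu'}-\delta_{\nu\nu'}|\le\epsilon_N.\tag{A3}
$$
For $S\subset[P]$ and $T\subset[D]$, both of size $L$ and containing $[\ell]$, define the sector
$$
\mathcal X_{S,T}=\{x\in\mathcal B:\ |x_\nu|\le\delta\text{ for }\nu\notin S,\ |(A^\top x)_k|\le\delta\text{ for }k\notin T\}.
$$
There are polynomially many sectors, and they cover $\mathcal B$ if $L\ge\ell+C/\delta^2$.

To each sector we attach a copy of the reduced model. Choose an orthogonal matrix $O$ depending only on $(a_\nu)_{\nu\in S}$. Its first $L$ columns are the coordinate vectors of $T$, and its next $L$ columns $o_\nu$ come from $(a_\nu)_{\nu\in S}$ by Gram–Schmidt. Under (A3), $|o_\nu-a_\nu|=o(1)$. For one column $\eta$ and one column $W$, set
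$$
\tilde f=O\eta,\qquad\tilde\xi_\nu=\sigma(o_\nu\cdot\tilde f)\quad(\nu\in S),\qquad\tilde\xi_\nu=\kappa_1a_\nu\cdot\tilde f+\kappa_*W_\nu\quad(\nu\notin S).
$$
The coordinates of $\tilde f$ are independent: they are signs on $T$ and Gaussian elsewhere. Since $A_{S^c}O$ has the law of $A_{S^c}$, taking $N$ such columns gives exactly the law of the reduced model. We call its partition function $\tilde Z_{S,T}$.

### 3. The field on one site

**Lemma A1.** *Fix $B$ and a matrix $A$ satisfying (A3). Let $|x|,|\theta|\le B$, with $\theta$ supported on $T$, $|x_\nu|\le B\delta$ off $S$, and $|(A^\top x)_k|\le B\delta$ off $T$. For $f$ uniform on $\{\pm1\}^D$, put*
$$
X=x\cdot\sigma(Af)+\theta\cdot f,\qquad\tilde X=x\cdot\tilde\xi+\theta\cdot\tilde f.
$$
*Uniformly in these choices, $\mathbb Ee^{tX}$ and $\mathbb Ee^{t\tilde X}$ are at most $e^{Ct^2}$, and*
$$
|\mathbb Ee^{iX}-\mathbb Ee^{i\tilde X}|\le\omega(\delta)+o(1).
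$$
*Here $\omega$ does not depend on $L$, and $\omega(\delta)\to0$ as $\delta\to0$.*

*Proof. Moments.* Let $h_y(f)=\sum_\nu y_\nu\varphi(a_\nu\cdot f)$, with $\varphi'$ and $\varphi''$ bounded. By (A3) and Cauchy–Schwarz,
$$
|\nabla h_y|^2\le C|y|^2,\qquad\sum_k\sup|\partial_k^2h_y|^2\le C|y|^2.
$$
The sum of the squared increments under single sign flips is therefore also at most $C|y|^2$. The Gaussian and two-point logarithmic Sobolev inequalities, tensorization and Herbst's argument [19] give
$$
\mathbb Ee^{t(h_y-\mathbb Eh_y)}\le e^{Ct^2|y|^2}\tag{A4}
$$
whenever the coordinates of $f$ are independent signs, standard Gaussians or zeros.

Since $X$ is odd in $f$, its moment bound follows. The variable $\tilde X$ is a linear function of signs plus an independent odd Lipschitz function of Gaussians, so it obeys the same bound.

*Gaussian features.* Write $X=h(f)$, and replace the coordinates $k\notin T$ by Gaussians one at a time. Let $f^0$ be the current vector with coordinate $k$ set to zero. The one-dimensional Lindeberg estimate gives $\mathbb E\sigma'(a_\nu\cdot f^0)=\kappa_1+O(\epsilon_N)$, and $\mathbb E\sigma''(a_\nu\cdot f^0)=0$ by oddness. Using (A4) and $\sum_\nu|x_\nu a_{\nu k}|\le C$, we get, for each fixed $r$,
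$$
\|\partial_kh(f^0)\|_r\le|(A^\top x)_k|+C\epsilon_N,\qquad\|\partial_k^2h(f^0)\|_r\le C\epsilon_N^2,
$$
$$
\sup|\partial_k^3h|\le C\epsilon_N^2,\qquad\sum_k\sup|\partial_k^4h|\le C\sqrt N\epsilon_N^2.
$$
Signs and Gaussians share their first three moments. Taylor's formula for $e^{ih}$ with fourth-order remainder therefore gives
$$
|\mathbb Ee^{ih(f)}-\mathbb Ee^{ih(\tilde f)}|\le C\sum_{k\notin T}(A^\top x)_k^4+C(\sqrt N\epsilon_N^2+N\epsilon_N^3)\le C\delta^2+o(1).
$$

*The retained directions.* Put $\tilde\sigma(z)=\sigma(z)-\kappa_1z$ and $Y(f)=\sum_{\nu\notin S}x_\nu\tilde\sigma(a_\nu\cdot f)$. Let $g=O\eta'$, where $\eta'$ is $\eta$ with its first $2L$ coordinates replaced by fresh Gaussians.

For each of the first $2L$ columns $o$ of $O$ and each $\nu\notin S$, we have $a_\nu\cdot o=O_L(\epsilon_N)$. Also $\mathbb E\tilde\sigma'(a_\nu\cdot g)=O(\epsilon_N)$. By (A4), $o\cdot\nabla Y(g)\to0$ in $L^2$. The second derivatives of $Y$ in these directions are $O_L(\sqrt N\epsilon_N^2)$. Hence $Y(\tilde f)-Y(g)\to0$ in $L^1$.

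At a further cost $o(1)$, we replace $a_\nu$ by $o_\nu$ for $\nu\in S$. By the Gaussian Poincaré inequality, we may also normalize the $a_\nu$ in $Y(g)$ to unit length.

Now $h(\tilde f)$ and $\tilde X$ equal the same function of $\eta_1,\dots,\eta_{2L}$ plus an independent term. That term is $d\cdot g+Y(g)$ for the first and $d\cdot g+\kappa_*x_{S^c}\cdot W$ for the second, where $d$ is deterministic and $|d|\le C$. It remains to compare these two laws, and this problem does not involve $L$.

*The non-linear remainder.* Let $\Gamma$ be the Gram matrix of the normalized $a_\nu$, $\nu\notin S$, and let $E=\operatorname{diag}(x_{S^c})$. The Hermite expansion of $\tilde\sigma$ contains only degrees $j\ge3$ and has total variance $\kappa_*^2$. For these degrees the entrywise powers satisfy $\|\Gamma^{\circ j}-I\|\le CN\epsilon_N^3\to0$. Thus the expansion of $Y$ can be truncated uniformly, and $\operatorname{Var}Y=\kappa_*^2|x_{S^c}|^2+o(1)$.

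For $0<r<j$, the $r$-th contraction of $\sum_{\nu\notin S}x_\nu a_\nu^{\otimes j}$ with itself has squared norm
$$
\operatorname{Tr}\big[(E\,\Gamma^{\circ r}E\,\Gamma^{\circ(j-r)})^2\big]\le\|\Gamma\|^4\operatorname{Tr}E^4\le C\delta^2.
$$
Here we used Hölder's inequality for traces and Schur's bound $\|\Gamma^{\circ r}\|\le\|\Gamma\|$.

By the fourth moment theorem [20], finitely many Wiener chaoses of distinct orders, with converging variances and vanishing contractions, converge jointly to independent Gaussians. Applying it along subsequences with $\delta\to0$ and $N\to\infty$ finishes the proof. ∎

### 4. Replacing the sites

Fix $A$ and a sector, and replace the columns $(\xi,f)$ by $(\tilde\xi,\tilde f)$ one at a time. Expand $V$ to first order in the contribution of column $i$. This gives
$$
\ln Z=\ln Z^{(i)}+\ln\langle e^X\rangle+O(1/N),\tag{A5}
$$
where $Z^{(i)}$ and the probability measure $\langle\cdot\rangle$ on $(x,s)$ do not depend on that column. The field $X$ has coefficients $s_i(\beta x+\nabla_mV)$ and $s_i\nabla_\mu V$. For large $N$, Lemma A1 covers it, and also any linear combination of a fixed number of such fields with bounded coefficients.

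Let $X^R$ be $X$ clipped to $[-R,R]$. By Jensen's inequality,
$$
|\ln\langle e^X\rangle-\ln\langle e^{X^R}\rangle|\le\langle|e^X-e^{X^R}|\rangle\,\langle e^{-X}+e^{-X^R}\rangle.
$$
The expectation of the right side tends to zero uniformly as $R\to\infty$, and likewise for $\tilde X$.

On $[e^{-R},e^R]$ we approximate the logarithm by a polynomial. We are left with bounded continuous functions of finitely many fields. Their expectations in the two models are close, by Lemma A1, tightness and Lévy's continuity theorem. Each replacement therefore changes $\mathbb E[\ln Z\mid A]$ by at most $\omega(\delta)+o(1)$, for a new modulus $\omega$ independent of $L$.

By (A5), the martingale differences of $\ln Z$ along the columns have bounded conditional exponential moments. Deviations of order $N$ thus have exponentially small probability. Consequently, w.o.p. and for all sectors at once,
$$
|\ln Z(\mathcal X_{S,T})-\ln\tilde Z_{S,T}(\mathcal X_{S,T})|\le N(\omega(\delta)+\delta).\tag{A6}
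$$

*Upper bound.* Choose $L$ so that the sectors cover $\mathcal B$. Apply (A6), bound each $\tilde Z_{S,T}(\mathcal X_{S,T})$ by $\tilde Z_{S,T}(\mathcal B)$, and take a union bound over these copies of the reduced model.

*Lower bound.* Fix any $L\ge\ell$ and take $S=T=[L]$. Sample $x$ from the reduced Gibbs measure on $\mathcal B$, and average over the disorder given $(a_\nu)_{\nu\in S}$.

- The law of $x_{S^c}$ is rotation invariant, because $A_{S^c}$ and $W$ can be rotated together on the left.
- The projection of $A^\top x$ on the span of the last $D-2L$ columns of $O$ is rotation invariant in that span, because those columns of $A_{S^c}O$ can be rotated together with the matching rows of $\eta$.
- The rest of $A^\top x$ has coordinates $O_L(\epsilon_N)$ off $T$.

These vectors have bounded norm, so $x\in\mathcal X_{S,T}$ w.o.p. By Markov's inequality, $\tilde Z_{S,T}(\mathcal X_{S,T})\ge\tilde Z_{S,T}(\mathcal B)/2$ w.o.p., and (A6) applies.

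Letting $\delta\to0$ and then $\varepsilon\to0$ in both bounds proves Proposition A. ∎

## Appendix B: Weighted Gaussian patterns

Divide the sites into finitely many classes with positive limiting proportions. A *slice* is the set of configurations with a prescribed magnetization in each class. Assume that these magnetizations converge, and let $M$ be the limiting magnetization of the class of a random site.

Take finitely many groups of $P_j$ patterns, with $a_j=P_j/N\to\alpha_j>0$ and $\sum_j\alpha_j=\alpha$. For $\lambda_j>0$, $b\ge0$, and independent standard Gaussian $W^j\in\mathbb R^{P_j\times N}$ and $z^j\in\mathbb R^{P_j}$, put
$$
Z=\sum_{s\in\text{slice}}\exp\Big(\frac\beta2\sum_j\big|\sqrt{\lambda_j/N}\,W^js+\sqrt b\,z^j\big|^2\Big),\qquad
\Psi_K=\inf_q\Big\{\mathcal S(q;M)+\sum_j\alpha_jG(q;\lambda_j,b)\Big\}.
$$

**Proposition B.** *W.o.p. $N^{-1}\ln Z\to\Psi:=\inf_K\Psi_K$. Also $\Psi_K\le\Psi+C/\sqrt K$ for $K\ge C$, where $C$ depends only on $\alpha$, $\beta$ and upper bounds on $b$ and the $\lambda_j$.*

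The tools below are adapted from earlier work. For overlap concentration through symmetry on slices, see [13, 15] and the history given in [9]. For concavity in the variances see [14], and for its two-replica proof see [16]. The radial decomposition is that of [7, 9], and adaptive interpolation is due to [17]. We include proofs because we need several spheres, each with a field.

### 1. The hierarchical model

Let $\tau=(s,(u^j))$, with counting measure on the slice and $u^j$ uniform on the sphere of radius $\sqrt{P_j}$ in $\mathbb R^{P_j}$. For $t_j\ge0$ and non-decreasing sequences $p,y_j$ with $p_0=y_{j0}=0$, set
$$
H(\tau)=\sum_j\sqrt{t_j/N}\,u^j\cdot W^js+\sum_l\sqrt{p_l-p_{l-1}}\,g_l\cdot s+\sum_{j,l}\sqrt{y_{jl}-y_{j,l-1}}\,g_{jl}\cdot u^j.
$$
The $W^j$ have level 1, and the standard Gaussian vectors $g_l,g_{jl}$ have level $l$. We abbreviate $H=\sum_a\sqrt{v_a}\,g_a\cdot\varphi_a(\tau)$, where block $a$ has level $l(a)$ and $|\varphi_a|$ is constant. With $X_K=\ln\int e^H$, define
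$$
F(t,p,y)=\frac1N\mathfrak EX_K-\frac12\Big(p_K+\sum_ja_j(t_j+y_{jK})\Big).
$$

Let $\mathbf P$ be the probability law of $(\tau,g)$ with density $\exp(H-K^{-1}\sum_lX_l)$ relative to the product measure. Let $\mathcal G_l$ be generated by the levels up to $l$. Differentiating (3) gives $\nabla_{g_a}X_l=\sqrt{v_a}\,\mathbf E[\varphi_a\mid\mathcal G_l]$ for $l\ge l(a)$.

Let $\mathbf P_l$ be the law of two copies that share $\mathcal G_l$ and are conditionally independent given it. Its log-density is
$$
H+H'-\frac1K\sum_{j<l}X_j-\frac{l+1}KX_l-\frac1K\sum_{j>l}(X_j+X_j').
$$
We use two properties.

**(S)** Permutations within classes and orthogonal maps of the spheres act orthogonally on the $\varphi_a$. Acting in the same way on the $g_a$, they preserve $\mathbf P$ and $\mathbf P_l$. Any two configurations are exchanged by one such map. Indeed, within each class we swap the sites of types $(+,-)$ and $(-,+)$, which are equally many, and on each sphere we use a reflection.

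**(V)** Each $X_l$ is convex, by Hölder's inequality. Given $\tau$ under $\mathbf P$, or $(\tau,\tau')$ under $\mathbf P_l$, the Gaussian variables thus have a log-concave density relative to the standard Gaussian measure. By the Brascamp–Lieb inequality [21], a linear form with coefficient vector $d$ then has conditional variance at most $|d|^2$.

Gaussian integration by parts at fixed $\tau$ gives
$$
2\,\partial_{v_a}\mathfrak EX_K=\frac{\mathbf E[g_a\cdot\varphi_a]}{\sqrt{v_a}}=|\varphi_a|^2-\frac1K\sum_{l\ge l(a)}\mathbf E_l[\varphi_a\cdot\varphi_a'].\tag{B1}
$$
The right side is continuous, so $F$ is $C^1$ up to the boundary of its domain.

Put $R=s\cdot s'/N$, $R_j=u^j\cdot u'^j/P_j$, $Q_l=\mathbf E_lR$ and $Q_{jl}=\mathbf E_lR_j$. The sequences $Q$ and $Q_j$ are second moments of martingales, so they are non-decreasing and lie in $[0,1]$. Equation (B1) becomes
$$
-2\,dF=\sum_ja_j\overline{\mathbf E_l[RR_j]}\,dt_j+\overline{Q\,dp}+\sum_ja_j\overline{Q_j\,dy_j}.\tag{B2}
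$$

### 2. Concavity and concentration of the overlap

**Lemma B1.** *$F$ is concave.*

*Proof.* Move the variances $v_a>0$ along a line, and put $d_a=\dot v_a/(2\sqrt{v_a})$. Set $\dot X_{K+1}=\dot H$ and $\ddot X_{K+1}=\ddot H$. Then
$$
\dot X_l=\mathbf E[\dot H\mid\mathcal G_l],\qquad\ddot X_l=\mathbf E[\ddot X_{l+1}\mid\mathcal G_l]+\frac lK\operatorname{Var}(\dot X_{l+1}\mid\mathcal G_l).\tag{B3}
$$
Summing over $l$, the second derivative of $\mathfrak EX_K$ equals
$$
\mathbf E\ddot H+\frac1{2K}\sum_l\mathbf E_l(\dot H-\dot H')^2.
$$
The mean of $\dot H-\dot H'$ given $(\tau,\tau')$ is antisymmetric in the two configurations. By (S) it is also symmetric, so it vanishes. By (V),
$$
\tfrac12\mathbf E_l(\dot H-\dot H')^2\le\sum_ad_a^2\big(|\varphi_a|^2-\mathbf 1_{l\ge l(a)}\mathbf E_l[\varphi_a\cdot\varphi_a']\big).
$$
Since $\ddot H=-\sum_ad_a^2\,g_a\cdot\varphi_a/\sqrt{v_a}$, equation (B1) shows that the average of the right side over $l$ is $-\mathbf E\ddot H$. The second derivative is therefore non-positive. Concavity extends to the boundary by continuity. ∎

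**Lemma B2.** *Fix $K\ge2$ and $\varepsilon>0$. For large $N$, whenever all increments of $p$ are at least $\varepsilon/K$,*
$$
\overline{|\mathbf E_l[RR_j]-Q_lQ_{jl}|}\le\delta_K:=2/\sqrt K\qquad\text{for every }j.
$$

*Proof.* Put $U_l=s\cdot\mathbf E[s\mid\mathcal G_l]/N$ and $B_n=s\cdot g_n/(N\sqrt{p_n-p_{n-1}})$. By (S), the mean of $B_n$ given $\tau$ is constant. By (V), $\operatorname{Var}B_n\le K/(\varepsilon N)$.

Let $\nabla^2X_l$ be the Hessian with respect to an external field acting on $s$. Integrating by parts in $g_n$ along $s$, at fixed $\tau$, gives
$$
\operatorname{Cov}\Big(U_l,\ B_n+\frac1K\sum_{i\ge n}U_i\Big)=\mathbf 1_{n\le l}\,\frac{\mathbf E[s^\top\nabla^2X_l\,s]}{N^2}.
$$
Subtract the identities for $n$ and $n+1$; for $n=K$ no subtraction is needed. We obtain
$$
\operatorname{Cov}(U_l,U_n)=\mathbf 1_{n=l}\,\frac{K\,\mathbf E[s^\top\nabla^2X_l\,s]}{N^2}+o(1).\tag{B4}
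$$
Distinct $U_l$ are thus asymptotically uncorrelated. By Cauchy–Schwarz and the orthogonality of martingale increments,
$$
\sum_l\operatorname{Var}U_l\le\sum_{l<K}\mathbf E(U_{l+1}-U_l)^2+o(1)\le1+o(1).
$$

The recursion (B3), applied to the external field, gives $\nabla^2X_l\succeq K^{-1}\operatorname{Cov}(s\mid\mathcal G_l)$. By (B4),
$$
\mathbf E_l(R-U_l)^2=N^{-2}\,\mathbf E[s^\top\operatorname{Cov}(s\mid\mathcal G_l)s]\le\operatorname{Var}U_l+o(1).
$$
Since $U_l$ is the mean of $R$ given the first copy, we conclude that $\overline{\operatorname{Var}_lR}\le2/K+o(1)$. Cauchy–Schwarz and $|R_j|\le1$ finish the proof. ∎

### 3. The decoupled terms

We need a splitting rule. Suppose that $Z=\sum_aZ_a$ has polynomially many terms, and that each $\ln Z_a$ is $O(\sqrt N)$-Lipschitz in the Gaussian variables. Subadditivity of powers at most one gives $e^{(l/K)X_l}\le\sum_ae^{(l/K)X_l^a}$, by downward induction on $l$. Gaussian concentration at level 1 then yields
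$$
\mathfrak E\ln Z\le\max_a\mathfrak E\ln Z_a+o(N).\tag{B5}
$$

*Spins.* Let $\psi_N(p)=F(0,p,0)$. We claim that, locally uniformly in $p$,
$$
\psi_N(p)\to\mathbb E\inf_h[\psi(p,h)-hM].\tag{B6}
$$
By (B2) and additivity, it suffices to treat a fixed $p$ and one class of $n$ sites with magnetization $m_n\to m$. Write $\psi_n(m_n)$ for its value. Adding a field and dropping the constraint gives $\psi_n(m_n)\le\psi(p,h)-hm_n$, which is the upper bound.

If $|m|=1$, keeping one configuration gives the matching lower bound $\lim_{h\to\infty}[\psi(p,h)-h]$.

If $|m|<1$, choose $h$ with $\partial_h\psi(p,h)=m$. By (B5) there are $m_n'$ with $\psi_n(m_n')+hm_n'\to\psi(p,h)$. The upper bound at other fields shows that every limit point of $m_n'$ is a subgradient at $h$, so $m_n'\to m$. For $n'=\lfloor(1-\varepsilon)n\rfloor$ and large $n$, the slice $(n,m_n)$ contains the slice $(n',m'_{n'})$ completed by one fixed configuration. Letting $\varepsilon\to0$ proves (B6).

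*Hidden units.* Fix a group, and write $n=P_j$ and $\lambda=\lambda_j$. Let $Y\in\mathbb R^n$ be the Gaussian field whose variance accumulated up to level $l$ is $\beta(\lambda q_l+b)$. With $I(r)=(r-1-\ln r)/2$, put
$$
\Gamma_j(q,r)=\frac1n\mathfrak E\ln\int e^{\sqrt r\,u\cdot Y+\beta\lambda(1-q_K)nr/2}\,du-I(r).
$$
We claim that, for bounded $r_N$ and for $q^N\to q$,
$$
\limsup_N\Gamma_j(q,r_N)\le G(q;\lambda,b)\le\liminf_N\sup_{r>0}\Gamma_j(q^N,r).\tag{B7}
$$

In the first term of $\Gamma_j$, replace $\sqrt r\,u$ by a standard Gaussian vector $x$, and $nr$ by $|x|^2$. The result is exactly $G(q;\lambda,b)$, by repeated use of
$$
\frac1\zeta\ln\mathbb Ee^{\zeta a(y+\sqrt vz)^2/2}=\frac{ay^2}{2(1-\zeta av)}-\frac{\ln(1-\zeta av)}{2\zeta}.
$$
The spherical integral is non-decreasing in $r$, and $\mathbb P(|x|^2\ge nr)\ge e^{-nI(r)-o(n)}$ for bounded $r$. This proves the first inequality.

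For the second, restrict $x$ to $[-\Lambda,\Lambda]^n$. The resulting value $G^\Lambda(q)$ is independent of $n$, continuous in $q$, and increases to $G$ as $\Lambda\to\infty$. Cover the cube by the ball $|x|^2\le n$ and the shells $i\le|x|^2\le i+1$ with $n\le i\le n\Lambda^2$. Chernoff's bound and (B5) give $G^\Lambda(q)\le\sup_r\Gamma_j(q,r)+o(1)$, uniformly in $q$. This proves (B7).

### 4. Matching bounds

Put $p^\varepsilon_l=\varepsilon l/K$ and
$$
\Omega(t,p,y,r)=F(t,p,y)+\sum_ja_j\Big[\frac{\beta(\lambda_j+b)r_j}2-I(r_j)\Big].
$$
This function is concave. Consider the coupled and decoupled points
$$
z(r)=\big((\beta\lambda_jr_j),\,p^\varepsilon,\,(\beta br_j),\,r\big),\qquad
z(p,q,r)=\big(0,\,p,\,(\beta r_j(\lambda_jq_l+b)),\,r\big).
$$
At the decoupled point,
$$
\Omega(z(p,q,r))=\psi_N(p)+\sum_ja_j\Gamma_j(q,r_j).\tag{B8}
$$

Let $\Omega_*=\max_r\Omega(z(r))$ and $\mathcal R(r)=\frac\beta2\sum_ja_j\lambda_jr_j$. The Gaussian operator norm bound and $I(r)\ge r/4-1$ give
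$$
\Omega(z(r))\le C+C\Big(\sum_ja_jr_j\Big)^{1/2}-\frac14\sum_ja_jr_j.
$$
Also $\Omega(z(1,\dots,1))\ge-\varepsilon$, and $I(r)\to\infty$ as $r\to0$. For $K\ge C$, both $\Omega(z(r))$ and $\Omega(z(r))+\delta_K\mathcal R(r)$ therefore have interior maximizers, at which $\sum_ja_jr_j\le C$.

Now linearize the squares in $Z$ with standard Gaussian vectors $x^j=\sqrt{r_j}\,u^j$. As in Appendix A, w.o.p. we may restrict to $|x|^2\le CN$. The shell decomposition above and Gaussian concentration on each shell give, w.o.p.,
$$
|N^{-1}\ln Z-\Omega_*|\le\varepsilon.\tag{B9}
$$
Here we used that inserting $p^\varepsilon$ changes $F$ by at most $\varepsilon/2$, by (B2).

*Upper bound.* Fix $q$, and let $r$ attain $\Omega_*$. For $\vartheta\in[0,1]$, follow the path
$$
t_j=(1-\vartheta)\beta\lambda_jr_j,\qquad y_{jl}=\beta r_j(\vartheta\lambda_jq_l+b),\qquad\dot p=\beta\sum_ja_j\lambda_jr_jQ_j,\qquad p(0)=p^\varepsilon.
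$$
The vector field is continuous and bounded, and it never decreases an increment of $p$. A solution exists by Peano's theorem, and Lemma B2 applies along it. By (B2), $-2\dot F=\overline{q\dot p}+O(\delta_K)$. Hence
$$
\Omega_*\le\Omega(z(p(1),q,r))+\tfrac12\overline{q\,p(1)}+C\delta_K.
$$
Since $p(1)$ and $r$ are bounded in $N$, equations (B6)–(B8) give $\limsup_N\Omega_*\le\Psi_K+C\delta_K$.

*Lower bound.* Let $r^*$ maximize $\Omega(z(r))+\delta_K\mathcal R(r)$, and let $Q$ be the overlap sequence at $z(r^*)$. For arbitrary $p$ and $r$, bound the concave function $\Omega+\delta_K\mathcal R$ at $z(p,Q,r)$ by its tangent plane at $z(r^*)$.

The displacement $z(r)-z(r^*)$ contributes zero, by stationarity. By (B2) and Lemma B2, the displacement $z(p,Q,r)-z(r)$ contributes
$$
\frac\beta2\sum_ja_j\lambda_jr_j\,\overline{\mathbf E_l[RR_j]-Q_lQ_{jl}}-\frac12\overline{Q(p-p^\varepsilon)}\le\delta_K\mathcal R(r)-\frac12\overline{Qp}+\varepsilon.
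$$
The terms $\delta_K\mathcal R(r)$ on the two sides cancel. For all $p$ and $r$ we obtain
$$
\Omega(z(p,Q,r))+\tfrac12\overline{Qp}\le\Omega_*+C\delta_K+\varepsilon.
$$
Take the supremum over $r$. Pass to a subsequence on which $\Omega_*$ tends to its lower limit and $Q$ converges. Apply (B6)–(B8), and then take the supremum over $p$. This gives $\Psi_K\le\liminf_N\Omega_*+C\delta_K+\varepsilon$.

*Refining the hierarchy.* Repeat each entry of $q$ exactly $n$ times, which leaves $G$ unchanged. For $p$ with $Kn$ levels, let $p^\flat$ be its average over these blocks. At $p^\flat$ no new field is revealed inside a block, so $\nabla\psi_N(p^\flat)$ is constant on blocks. Concavity gives $\psi_N(p)\le\psi_N(p^\flat)$. By (B6), the repetition also leaves $\mathcal S$ unchanged, and hence $\Psi_{Kn}\le\Psi_K$.

Using the upper bound with $Kn$ levels and letting $n\to\infty$ removes its error term. Together with (B9) and the lower bound, this proves Proposition B. ∎

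## Appendix C: Free energy and retrieval landscapes

### 1. Proof of Theorem 1

Consider the reduced model of order $L$ with $\sigma=\operatorname{sign}$. Partition $\mathbb R^L\times\{\pm1\}^L$ into finitely many cells of positive probability. Choose them so that the vector $(\operatorname{sign}v,v,\mathsf f)$ is within $\varepsilon$, in $L^1$, of its conditional mean given the cell.

Sorting the sites by cells produces polynomially many slices, and each slice defines a profile $M$. W.o.p., on every slice, the vector of overlaps of $s$ with the rows $\operatorname{sign}v_\nu,v_\nu,f_k$ is within $2\varepsilon$ of $\mathbb E[M(\operatorname{sign}v,v,\mathsf f)]$.

Split $A\eta=A_1\eta_1+A_2\eta_2$ after the first $2L$ rows of $\eta$, and put $y=\mathbb E[M(\mathsf f,v)]$. On the slice,
$$
\frac{|\xi^Ls|^2}N=N\sum_\nu m_\nu(M)^2+\Big|\kappa_1\sqrt NA_1y+\frac{(\kappa_1A_2\eta_2+\kappa_*W)s}{\sqrt N}\Big|^2+O(\varepsilon N).
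$$
The vector $\kappa_1\sqrt NA_1y$ has independent Gaussian entries of variance $b(M)+o(1)$. Given $A_2$, the matrix acting on $s$ is independent of this vector. Its columns are independent Gaussians with covariance $\kappa_1^2A_2A_2^\top+\kappa_*^2I$.

W.o.p. the spectral law of this covariance converges to $\rho$, and all its eigenvalues approach the support of $\rho$ [22]. Cut the support into pieces of positive mass and diameter at most $\varepsilon'$, each an interval or the atom. Replace every eigenvalue by the infimum of the nearest piece. This changes the free energy by $O(\varepsilon')$. After diagonalization, the model has the form treated in Proposition B.

The function $G$ is continuous with values in $[0,\infty]$ and non-decreasing in $\lambda$. The function $\mathcal S$ is non-negative and lower semicontinuous in $q$. Along nested partitions with $\varepsilon'\to0$, the functions minimized in $\Psi_K$ therefore increase to the one in (6). Their minima converge, because $q$ ranges over a compact set.

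It follows that, along any sequence of slices whose profiles converge to $M$, the slice free energy is w.o.p. within $O(\varepsilon)$ of $\Phi(M)$. The bound $\Phi_K\le\Phi+C/\sqrt K$ also passes to the limit, since its constant does not depend on the partitions.

By compactness of the slice parameters and a union bound, we may sum over slices. Conversely, every profile in the first $L$ variables of each kind is obtained by letting the cells refine its level sets. Letting $\varepsilon\to0$, we find that $\mathcal F_N^L(V)$ converges w.o.p. to the supremum (7) restricted to these profiles. Proposition A completes the proof. ∎

### 2. Fixed overlap and the limit $\beta\to\infty$

When $\|\xi\|\le C\sqrt N$, flipping $\delta N$ spins changes $\mathcal H$ by at most $C\sqrt\delta N$. One Hamming sphere around $w$ can be mapped into another at distance $\delta N$ by flipping $\delta N$ spins, and such a map is at most $\binom N{\delta N}$-to-one. Both finite-$N$ functions in Corollary 2 are therefore bounded and asymptotically equicontinuous in $u$.

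Apply Theorem 1 with $V(u')=-\Lambda|u'-u|$ and let $\Lambda\to\infty$. This identifies the limit of the first function as $\phi_\beta(u)$, and equicontinuity makes the convergence uniform. The second function differs from $-1/\beta$ times the first by at most $(\ln2)/\beta$, which gives the statement about $e$. Exchangeability and a union bound cover all targets. This proves Corollary 2. ∎

The same argument applies to the reduced models, with a modulus of continuity independent of $L$. Their energy landscapes $e^L$ therefore satisfy
$$
e=\inf_Le^L.\tag{C1}
$$

## Appendix D: The three regions

Constants in this appendix are absolute. By (C1), it suffices to prove bounds on the reduced models that are uniform in $L$.

Let $s$ differ from $w$ at $\delta N$ sites, with $\delta\le1/2$, and put $\bar\delta=\delta\sqrt{\ln(1/\delta)}$. Suppose that $B$ has $n$ independent centered rows with sub-Gaussian variance proxy $\Lambda$. A net on the sphere of $\mathbb R^n$ and a union bound over sparse sign vectors give, w.o.p. and for all such $s$,
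$$
|B(s-w)|\le C\sqrt\Lambda\,N\big(\sqrt{n/N}+\bar\delta\big).\tag{D1}
$$
The same bound holds for $|Bw|$ if $w$ is independent of $B$.

### 1. Retrieval of one pattern

Let $w$ be the first pattern, so that $|\xi w|^2\ge N^2$. In the original model, (A2) and (D1), applied conditionally on $f$, give
$$
|\xi s|^2/N^2\le(1-2\delta)^2+C(1+1/\alpha_D)(\alpha+\bar\delta^2).\tag{D2}
$$

For $\alpha\le\alpha_D\le1$ we also use the reduced model. There $|\Xi w|^2\le C\alpha_TN^2$ and $\|A\|\le3$, so
$$
|\Xi(s-w)|\le3|\eta(s-w)|+|W(s-w)|.
$$
Applying (D1) to $\eta$, to $W$ and to the other retained patterns gives
$$
|\xi^Ls|^2/N^2\le(1-2\delta)^2+C(\alpha_T+\alpha_D+\bar\delta^2).
$$
For a small absolute $\delta$, the right side is at most $1-\delta$ once $\alpha_T$ and $\alpha_D$ are below some $c_1>0$. If $\alpha_D\ge c_1$, the same conclusion follows from (D2), with a smaller $\delta$ and $\alpha\le c$. This proves part 1 of Theorem 3.

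### 2. Retrieval of one feature

Let $w=f_1$ and $\alpha_D\le1\le\alpha_T$. Standard norm bounds give
$$
\|\eta\|\le C\sqrt N,\qquad\|A^\top A-\alpha_TI\|\le C\sqrt{\alpha_T},
$$
$$
\|A^\top W\|\le C\sqrt{\alpha_TN},\qquad\|W^\top W/N-\alpha I\|\le C\sqrt{\alpha_T}.
$$
Uniformly over configurations, it follows that
$$
|\xi^Ls|^2/N^2=\kappa_*^2\alpha+\kappa_1^2\alpha_T|\eta s|^2/N^2+O(\sqrt{\alpha_T}).
$$
We have $|\eta w|^2\ge N^2$. Applying (D1) to the rows of $\eta$ other than $f_1$ gives
$$
\frac2N[\mathcal H(s)-\mathcal H(w)]\ge\kappa_1^2\alpha_T\big[1-(1-2\delta)^2-C(\alpha_D+\bar\delta^2)\big]-C\sqrt{\alpha_T}.
$$
This is positive if we first choose $\delta$ small, and then $\alpha_D$ and $1/\alpha_T$ small. This proves part 2.

### 3. Absence of barriers

Let $\alpha,\alpha_D\ge1$, and let $w$ be either target in the reduced model. Put $J=(\xi^{L\top}\xi^L-PI)/N$, and extend the energy to $[-1,1]^N$ by $\mathcal H(y)=-y^\top Jy/2$.

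The diagonal of $J$ is $o(1)$ and its norm is bounded in $N$. Independent rounding therefore turns any $y$ into a spin configuration with the same values of $\mathcal H$ and $w\cdot y$, up to $o(N)$. It suffices to find a continuous path from $w$ to overlap $o(1)$ along which $\mathcal H\le\mathcal H(w)$.

Define $J_0$ like $J$, with $\xi^L$ replaced by $\Xi_0=\kappa_1A_2\eta_2+\kappa_*W$. It is orthogonally invariant and independent of $w$. Given $\eta_2$, the rows of $\Xi_0$ are independent Gaussians with covariance $\kappa_1^2\eta_2^\top\eta_2/D+\kappa_*^2I$. With $\theta=\sqrt\alpha+\alpha/\sqrt{\alpha_D}$, the Wishart norm bounds and first two moments give, with probability tending to one,
$$
\|J_0\|\le C\theta,\qquad\operatorname{Tr}J_0=o(N),\qquad\frac1N\operatorname{Tr}J_0^2=\alpha+\frac{\kappa_1^4\alpha^2}{\alpha_D}+o(1).
$$
Moreover, $\|A_1\|\le C\sqrt{\alpha_T}$, $\|\eta_1\|\le C\sqrt N$ and $\|A_1^\top\Xi_0\|\le C\sqrt{\alpha_TN}$. Hence
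$$
\|J-J_0\|\le C(1+\alpha_T)\le C\theta/\sqrt{\min(\alpha,\alpha_D)}.
$$

By invariance, $w^\top J_0w=o(N)$ and $\|J_0w\|_1\ge c_2\theta N$. If $\min(\alpha,\alpha_D)$ is large, then $|\mathcal H(w)|/(\theta N)$ is as small as we wish. The negative parts of the numbers $w_i(Jw)_i$ then sum to at least $c_2\theta N/4$.

Put $d_i=-w_i$ on the sites where $w_i(Jw)_i<0$, and $d_i=0$ elsewhere. Then
$$
\mathcal H(w+td)-\mathcal H(w)\le(-c_2t/4+Ct^2)\,\theta N\qquad(0\le t\le1).
$$
For a small absolute $t$, we reach a point $y$ with $\mathcal H(y)\le-c_3\theta N$ without ever exceeding $\mathcal H(w)$.

Apply the same construction to $J_0$ and the all-ones vector. After decreasing $c_3$ if necessary, this gives $y'$ with $\mathcal H(y')\le-c_3\theta N$. It is independent of $w$, so $w\cdot y'=o(N)$. Choose its sign so that $y^\top Jy'\ge0$. On the segment from $y$ to $y'$ we then have $\mathcal H\le-c_3\theta N/2\le\mathcal H(w)$.

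Thus $e^L(u)\le e^L(1)$ for all $u\in[0,1]$ and all $L$. By (C1), $\Delta=0$ for both kinds of target, which proves part 3. ∎
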